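# Logical Analysis of Data: Which Classifications Can Be Justified Together?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Boolean classifier is *justifiable*, or a *bi-theory*, if each of its decisions follows from a conjunctive rule that the training set supports and does not contradict. Boros, Crama, Hammer, Ibaraki, Kogan and Makino proved that a point can receive a given label from some bi-theory if and only if it can receive it from some reasonable decision tree, and that this can be tested in polynomial time. We determine exactly for how many points of each label this theorem holds. It extends to two points with opposite labels. For two points with the same label, the question becomes NEXP-complete, although it remains polynomial for trees. We also characterize all bi-theories by a minimax identity for monotone functions, and use this to compare the numbers of trees, bi-theories and theories. Finally, we show that testing whether the positive examples coincide with their closure is coNP-complete, which settles a question of the same authors.

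## 1 Introduction

An organization that relies on an automated classifier may be asked to defend its decisions. In the Logical Analysis of Data (LAD), introduced by Crama, Hammer and Ibaraki [3], a defence consists of a combination of attribute values that occurs in the case at hand, occurs in a past case with the same outcome, and occurs in no past case with the opposite outcome. Boros, Crama, Hammer, Ibaraki, Kogan and Makino [2] studied the classifiers built entirely from such rules, and called them bi-theories.

Their main theorem connects bi-theories with decision trees. Every reasonable tree computes a bi-theory. Moreover, the points on which all bi-theories agree are exactly those on which all reasonable trees agree, and these points are easy to recognize. As long as decisions are examined one at a time, trees therefore display everything that can be justified.

An auditor, however, may compare decisions, and ask whether a single justifiable classifier could have made all of them. This question is the subject of the present paper.

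We begin with an example and an informal account of the results. Section 2 gives the definitions and states the theorem of [2]. Section 3 presents our results, and Section 4 lists some remaining questions. The proofs of the theorems are in Appendix A.

### 1.1 An example

A bank has four past loan applications on file, each described by four binary attributes. Three new applications arrive.

| Application | $x_1$ | $x_2$ | $x_3$ | $x_4$ | Outcome |
|---|---|---|---|---|---|
| $a$ | 1 | 1 | 1 | 0 | accepted |
| $a'$ | 1 | 1 | 0 | 1 | accepted |
| $b$ | 0 | 1 | 1 | 0 | rejected |
| $b'$ | 1 | 0 | 0 | 1 | rejected |
| $u$ | 1 | 0 | 0 | 0 | ? |
| $v$ | 0 | 1 | 0 | 0 | ? |
| $w$ | 0 | 0 | 0 | 0 | ? |

The rule $x_1\overline x_4$, supported by $a$, justifies accepting $u$. The rule $x_2\overline x_3$, supported by $a'$, justifies accepting $v$.

Now consider $w$. A rule covering $w$ and $a$ also covers $b$, and a rule covering $w$ and $a'$ also covers $b'$. So $w$ must be rejected. But a rule covering $w$ and $b$ covers $v$, and a rule covering $w$ and $b'$ covers $u$. Hence no justifiable classifier accepts both $u$ and $v$. This is a smaller variant of Example 3.12 of [2].

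Thus two decisions can conflict through a third point, about which nobody asked. We shall see that interactions of this kind can encode any nondeterministic exponential-time computation.

### 1.2 Joint justifiability

Suppose that at most $p$ points are to be accepted and at most $q$ are to be rejected. The theorem of [2] is the case $p+q=1$. Our main result is a dichotomy covering all $p$ and $q$.

- If $p,q\le 1$, then bi-theories and reasonable trees can meet the same requests, and there is a simple polynomial criterion.
- In every other case, the problem is polynomial for trees and NEXP-complete for bi-theories.

The first statement contains the theorem of [2]. The second shows, without any unproved assumption, that it cannot be extended further, even if trees are replaced by another family of classifiers with short, efficiently checkable descriptions.

The closest earlier work is [2], which credits the observation that trees give bi-theories to Ehrenfeucht and Haussler [4]. Later developments in LAD are surveyed in [6]. Jothishwaran, Srivastava, Singla and Gangopadhyay [5] follow up the discussion of overfitting in [2] by estimating the VC dimension of short DNFs. Stein and Andres [10] prove that it is hard to minimize a pair of non-contradictory formulas, one for each class; their formulas need not classify every point. We know of no earlier work on the joint problem, or on the open questions of [2] treated in Sections 3.3 and 3.4.

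## 2 Notations and definitions

The terminology follows [2], whose statements we cite by their numbers in the version of January 2011.

### 2.1 Partially defined Boolean functions and bi-theories

Let $\mathbb B=\{0,1\}$. For $x,y\in\mathbb B^n$, put
$$\Delta(x,y)=\{i\mid x_i\ne y_i\},\qquad [x,y]=\{z\in\mathbb B^n\mid z_i\in\{x_i,y_i\}\text{ for all }i\}.$$
The *interval* $[x,y]$ is the smallest subcube containing $x$ and $y$.

A *partially defined Boolean function* (pdBf) is a pair $(T,F)$ of disjoint subsets of $\mathbb B^n$, the *positive* and *negative examples*. Unless stated otherwise, both sets are nonempty. In computational problems they are given as lists. We write $\mathbb D=T\cup F$ and $m=|\mathbb D|$. An *extension* is a Boolean function equal to 1 on $T$ and to 0 on $F$.

A *pattern* is a subcube that meets $T$ and misses $F$. A *co-pattern* meets $F$ and misses $T$. An extension $f$ is a *theory* if $f^{-1}(1)$ is a union of patterns. It is a *bi-theory* if, in addition, $f^{-1}(0)$ is a union of co-patterns. These two families are denoted by $\mathcal E_{\mathcal T}(T,F)$ and $\mathcal E_B(T,F)$.

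Given $f$, we say that an example $e$ *justifies* a point $x$ if $f$ is constant on $[x,e]$. A subcube containing $x$ and $e$ contains $[x,e]$, which gives the following.

**Claim 2.1.** *An extension is a bi-theory if and only if every point is justified by some example.* □

For $a\in T$ and $b\in F$, write $x\preceq_{ab}y$ if, for every $i\in\Delta(a,b)$, the equality $x_i=a_i$ implies $y_i=a_i$. Two subcubes are disjoint exactly when they fix some coordinate to opposite values. Hence:

**Claim 2.2.** *The intervals $[x,a]$ and $[y,b]$ are disjoint if and only if $x_i=a_i\ne b_i=y_i$ for some $i$. Equivalently, they meet if and only if $x\preceq_{ab}y$.* □

### 2.2 Decision trees and the closure

A decision tree, testing one coordinate at each internal node, is *reasonable* if it computes an extension, every leaf receives an example, and every internal node receives both a positive and a negative example. The functions computed by such trees form the family $\mathcal E_D(T,F)$. The *closure* of $(T,F)$ consists of the sets
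$$T^+=\{x\mid [x,b]\cap T\neq\emptyset\text{ for all }b\in F\},\qquad F^+=\{x\mid [x,a]\cap F\neq\emptyset\text{ for all }a\in T\}.$$

**Theorem 2.3** ([2], Theorems 3.13 and 3.15, Corollary A.5). *We have $\emptyset\ne\mathcal E_D(T,F)\subseteq\mathcal E_B(T,F)$. For either family, $T^+$ is the set of points at which all its members equal 1, and $F^+$ is the set of points at which all its members equal 0.*

## 3 Main results

### 3.1 Decision trees and joint justifiability

Our first result strengthens Theorem 2.3.

**Theorem 3.1.** *For a pdBf $(T,F)$ and points $u,v\in\mathbb B^n$, the following are equivalent:*

(a) *there are $a\in T$ and $b\in F$ with $[u,a]\cap F=[v,b]\cap T=[u,a]\cap[v,b]=\emptyset$;*

(b) *some $f\in\mathcal E_D(T,F)$ has $f(u)=1$ and $f(v)=0$;*

(c) *some $f\in\mathcal E_B(T,F)$ has $f(u)=1$ and $f(v)=0$.*

*These conditions can be tested in $O(n|T||F|)$ time.*

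When $v\in F$, condition (a) says that $u\notin F^+$. When $u\in T$, it says that $v\notin T^+$. These two cases are the characterization in Theorem 2.3.

In general, Theorem 3.1 describes every implication of the form "a justifiable classifier that accepts $u$ must accept $v$". It also gives a partial converse to the inclusion $\mathcal E_D\subseteq\mathcal E_B$. For a bi-theory $f$, choose a tree function $f_{uv}$ as in (b) whenever $f(u)=1$ and $f(v)=0$. Then $f=\bigvee_u\bigwedge_v f_{uv}$.

**Corollary 3.2.** *Every bi-theory is a disjunction of conjunctions of reasonable decision trees for the same data.* □

Say that $f$ *realizes* a pair $(X,Y)$ of disjoint subsets of $\mathbb B^n$ if $f=1$ on $X$ and $f=0$ on $Y$. The points of $X\cup Y$ are not added to the data, so they cannot be used to support rules.

**Theorem 3.3.** *Fix integers $p,q\ge0$, and consider inputs $(T,F,X,Y)$ with $|X|\le p$ and $|Y|\le q$.*

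(i) *Whether a reasonable decision tree realizes $(X,Y)$ can be decided in polynomial time.*

(ii) *If $p,q\le1$, then a bi-theory realizes $(X,Y)$ if and only if a reasonable decision tree does.*

(iii) *If $\max\{p,q\}\ge2$, then deciding whether a bi-theory realizes $(X,Y)$ is NEXP-complete under polynomial-time many-one reductions.*

In particular, it is NEXP-complete to decide whether two given points can both be accepted by a justifiable classifier.

Call a family of classifiers for pdBfs *succinct* if its members have descriptions of length polynomial in $n$ and $m$ that can be checked for validity, and evaluated at a point, in polynomial time. Realizability by a succinct family is in NP. Since $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem [9], we obtain an unconditional consequence.

**Corollary 3.4.** *For every succinct family of bi-theories, there are a pdBf and two points such that some bi-theory accepts both points, but no member of the family does.* □

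### 3.2 A characterization of bi-theories

Trees and nearest neighbor rules are offered in [2] as sufficient constructions of bi-theories. We give a common generalization that is also necessary.

A *comparator* for $(a,b)\in T\times F$ is a nonconstant Boolean function $g$ such that $x\preceq_{ab}y$ implies $g(x)\le g(y)$. Up to complementing variables, it is a nonconstant monotone function of the coordinates in $\Delta(a,b)$. It satisfies $g(a)=1$ and $g(b)=0$, and may be read as deciding which of the two examples a point resembles more.

**Theorem 3.5.** *A Boolean function $f$ is a bi-theory of $(T,F)$ if and only if there are comparators $g_{ab}$, one for each $(a,b)\in T\times F$, such that*
$$f=\bigvee_{a\in T}\bigwedge_{b\in F}g_{ab}=\bigwedge_{b\in F}\bigvee_{a\in T}g_{ab}.\tag{1}$$

The second equality says that, at every point $x$, the matrix $(g_{ab}(x))$ has a row of ones or a column of zeros. For a reasonable tree, take $g_{ab}$ to be the literal, true at $a$, of the variable tested where $a$ and $b$ separate. Any example in the leaf of $x$ then supplies the row or column.

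For a nearest neighbor rule, let $\rho\ge0$ be symmetric and vanish exactly on equal pairs, and put $g_{ab}(x)=1$ when $\rho(a,x)\le\rho(b,x)$. Suppose that, for all points $a,b,x$,
$$\rho(a,x)\le\rho(b,x)\ \Longrightarrow\ \rho(a,z)\le\rho(b,z)\quad\text{for all }z\in[a,x],\tag{2}$$
and that (2) also holds with both inequalities strict. Weighted Hamming distances have both properties. By Claim 2.2, the $g_{ab}$ are comparators. A nearest example, chosen positive in case of a tie, supplies the row or column.

Theorem 3.16 of [2] assumes only (2). The next example shows that the strict form cannot be omitted.

**Example 3.6.** Let $T=\{100\}$ and $F=\{010\}$. Let $\rho$ equal the Hamming distance $d$, except that $\rho(001,010)=\rho(010,001)=3/2$.

Since $d=\lceil\rho\rceil$ satisfies (2), a violation of (2) by $\rho$ would require $a\neq b$, $z\ne x$ and $d(a,z)=d(b,z)=2$. Then $3=d(a,x)\le d(b,x)$, which forces $a=b$. So (2) holds.

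The nearest neighbor rule accepts $000$ and rejects $001$. But every co-pattern containing $001$ contains $000$, so this rule is not a bi-theory. □

### 3.3 The number of bi-theories

Section 5 of [2] asks how much larger $\mathcal E_B$ is than $\mathcal E_D$, and what proportion of $\mathcal E_{\mathcal T}$ it occupies. Let $M(k)$ be the number of monotone Boolean functions of $k$ variables. Let $\delta$ be the least Hamming distance between $T$ and $F$.

**Theorem 3.7.** *For every pdBf,*
$$M(\delta)-2\ \le\ |\mathcal E_B(T,F)|\ \le\prod_{a\in T,\,b\in F}\bigl(M(|\Delta(a,b)|)-2\bigr).\tag{3}$$
*If $T$ and $F$ are formed from prescribed positive numbers of independent uniform points, $2^{o(n)}$ in total, then with probability tending to 1,*
$$\log_2|\mathcal E_D|\le2^{o(n)},\qquad \log_2|\mathcal E_B|=2^{n/2+o(n)},\qquad \log_2|\mathcal E_{\mathcal T}|=2^{n-o(n)}.$$

For random data, therefore, each of the two inclusions $\mathcal E_D\subseteq\mathcal E_B\subseteq\mathcal E_{\mathcal T}$ has a doubly exponential gap.

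### 3.4 The complexity of the closure

Two further questions of [2] concern the complexity of testing $T^+=T$ and of generating $T^+$.

**Theorem 3.8.** *Deciding whether $T^+=T$ is coNP-complete, and computing $|T^+|$ is #P-complete. Unless $\mathrm P=\mathrm{NP}$, the set $T^+$ cannot be generated in time polynomial in the combined size of the input and output. The same holds for $F^+$.*

## 4 Future research

We have located the exact boundary of the equivalence between bi-theories and decision trees, characterized bi-theories, and determined the complexity of the closure.

Several questions remain. How hard is realizability when the number of examples is fixed and $X,Y$ are unrestricted? What is the largest possible number of bi-theories for given $n$ and $m$? The bounds (3) can be far apart when the distances between examples vary widely. Can the two equalities $T^+=T$ and $F^+=F$ be tested together more easily than either alone?

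## References

[1] A.V. Aho, Y. Sagiv, T.G. Szymanski and J.D. Ullman, Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions, *SIAM Journal on Computing* 10 (1981) 405–421.

[2] E. Boros, Y. Crama, P.L. Hammer, T. Ibaraki, A. Kogan and K. Makino, Logical analysis of data: classification with justification, *Annals of Operations Research* 188 (2011) 33–61.

[3] Y. Crama, P.L. Hammer and T. Ibaraki, Cause-effect relationships and partially defined Boolean functions, *Annals of Operations Research* 16 (1988) 299–326.

[4] A. Ehrenfeucht and D. Haussler, Learning decision trees from random examples, *Information and Computation* 82 (1989) 231–246.

[5] C.A. Jothishwaran, B. Srivastava, J. Singla and S. Gangopadhyay, On learning with LAD, arXiv:2309.16630 (2023).

[6] M. Lejeune, V. Lozin, I. Lozina, A. Ragab and S. Yacout, Recent advances in the theory and practice of Logical Analysis of Data, *European Journal of Operational Research* 275 (2019) 1–15.

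[7] P. Lohmann and H. Vollmer, Complexity results for modal dependence logic, arXiv:1104.0607 (2011).

[8] G. Peterson, J. Reif and S. Azhar, Lower bounds for multiplayer noncooperative games of incomplete information, *Computers and Mathematics with Applications* 41 (2001) 957–992.

[9] J.I. Seiferas, M.J. Fischer and A.R. Meyer, Separating nondeterministic time complexity classes, *Journal of the ACM* 25 (1978) 146–167.

[10] D. Stein and B. Andres, Inapproximability of a pair of forms defining a partial Boolean function, arXiv:2102.04703 (2021).

[11] L.G. Valiant, The complexity of enumeration and reliability problems, *SIAM Journal on Computing* 8 (1979) 410–421.

## A Proofs of main results

### A.1 Decision trees and joint justifiability

Let $W\subseteq\mathbb B^n$ and let $e:W\to\mathbb D$ be a map. Call a coordinate $i$ *admissible* for $S\subseteq\mathbb D$ if it is not constant on $S$, and $x_i=e(x)_i$ for every $x\in W$ with $e(x)\in S$. The following top-down argument is in the spirit of [1].

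**Lemma A.1.** *Some reasonable tree sends each $x\in W$ to the same leaf as $e(x)$ if and only if every $S\subseteq\mathbb D$ that meets both $T$ and $F$ has an admissible coordinate. This can be decided in polynomial time.*

*Proof.* Given such a tree and such a set $S$, take the deepest node that receives all of $S$. It is internal, and the coordinate it tests is not constant on $S$. Every $x$ with $e(x)\in S$ leaves this node along the same arc as $e(x)$. So the coordinate is admissible.

Conversely, grow a tree from the root. If the examples reaching a node all have the same label, make it a leaf with that label. Otherwise, test a coordinate admissible for this set of examples. Both children receive examples, and no $x$ is separated from $e(x)$. After fewer than $m$ splits, we obtain either the required tree or a set violating the condition. □

**Proof of Theorem 3.1.** Theorem 2.3 gives (b) ⇒ (c). For (c) ⇒ (a), take examples $a$ and $b$ justifying $u$ and $v$. Then $f=1$ on $[u,a]\cup T$ and $f=0$ on $[v,b]\cup F$.

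Assume (a). Apply Lemma A.1 with $W=\{u,v\}$, $e(u)=a$ and $e(v)=b$. Let $S$ meet both $T$ and $F$.

- If $a,b\in S$, Claim 2.2 gives $i$ with $u_i=a_i\ne b_i=v_i$, and this $i$ is admissible.
- If $a\in S$ and $b\notin S$, choose $b'\in S\cap F$. Since $b'\notin[u,a]$, some $i$ has $u_i=a_i\ne b'_i$, and this $i$ is admissible. The case $b\in S$, $a\notin S$ is symmetric.
- If $a,b\notin S$, any coordinate that is not constant on $S$ is admissible.

This proves (b). To test (a), first list the $a$ with $[u,a]\cap F=\emptyset$ and the $b$ with $[v,b]\cap T=\emptyset$, and then apply Claim 2.2 to each pair. Both stages take $O(n|T||F|)$ time. □

**Proof of Theorem 3.3 (i) and (ii).** Every leaf of a reasonable tree receives an example. So for (i) it suffices to apply Lemma A.1 to the at most $m^{p+q}$ maps $e$ on $X\cup Y$ with $e(X)\subseteq T$ and $e(Y)\subseteq F$. Part (ii) is Theorem 3.1, where we take $u\in T$ if $X$ is empty and $v\in F$ if $Y$ is empty. □

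### A.2 Two points with the same label

We reduce from the truth problem for *dependency quantified Boolean formulas* (DQBF). Its input is a CNF $\Phi(\xi_1,\dots,\xi_h,\eta_1,\dots,\eta_s)$ and sets $R_1,\dots,R_s\subseteq\{1,\dots,h\}$. It asks whether there are Boolean functions $\eta_j(\xi)$, each depending only on the coordinates in $R_j$, that make $\Phi$ true for all $\xi\in\mathbb B^h$. This problem is NEXP-complete [8]; for the restriction to CNFs, see also the proof of Theorem 3.5 in [7].

The reduction has three steps. We first make the unknown functions monotone. We then encode them in a common bi-theory of two pdBfs. Finally, we use two accepted points to force the existence of such a common bi-theory.

#### A.2.1 Monotone systems

A *monotone system* consists of nonempty sets $S_1,\dots,S_r\subseteq\{1,\dots,k\}$ and a CNF $\Psi(y_1,\dots,y_r)$ in which every clause has at least two distinct literals and no complementary pair. A *solution* consists of nonconstant monotone functions $g_j:\mathbb B^k\to\mathbb B$, with $g_j$ depending only on the coordinates in $S_j$, such that $\Psi(g_1(x),\dots,g_r(x))=1$ for all $x$.

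**Lemma A.2.** *Solvability of monotone systems is NEXP-hard.*

*Proof.* We use the standard two-rail encoding. Given a DQBF, add a dummy variable $\xi_i$ if necessary, so that $h\ge1$ and all $R_j$ are nonempty.

Take $2h$ coordinates $x_i,x_i'$. Introduce variables $P_i$ and $P_i'$, allowed to depend only on $x_i$ and $x_i'$, respectively. In any solution they equal these coordinates. Introduce $A_i$ and $O_i$, allowed to depend on both coordinates, with the usual clauses expressing $A_i=P_i\wedge P_i'$ and $O_i=P_i\vee P_i'$. Finally, let $H_j$ depend on the $x_i,x_i'$ with $i\in R_j$.

In each non-tautological clause of $\Phi$, replace $\xi_i$ by $P_i$ and $\eta_j$ by $H_j$, and append all the literals $A_i$ and $\overline O_i$. Call a point *valid* if $x_i\ne x_i'$ for all $i$. The appended literals are all false exactly at the valid points. Hence a solution of the system, restricted to valid points, solves the DQBF.

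Conversely, suppose that functions $\eta_j$ solve the DQBF. The valid assignments to the $2|R_j|$ coordinates of $H_j$ all have weight $|R_j|$. Define $H_j$ by $\eta_j$ on these assignments, by 1 on assignments of larger weight, and by 0 elsewhere. It is monotone and nonconstant. Together with the functions $P_i,P_i',A_i,O_i$ above, this gives a solution. □

#### A.2.2 Common bi-theories

We shall construct pdBfs on products $\mathbb B^k\times\mathbb B^{k'}$ in which every example has its first component in a specified nonempty set $Q$. The set $\mathbb B^k\times\{c\}$ is called *layer* $c$. To *fill* this layer with a label is to make every point of $Q\times\{c\}$ an example with that label.

**Lemma A.3.** *On a filled layer, every bi-theory is constant and equal to the label of the layer.*

*Proof.* If $(x,c)$ is justified by $(z,c')$, then $z\in Q$, and the interval between the two points contains the example $(z,c)$. □

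**Lemma A.4.** *From a monotone system one can construct, in polynomial time, two pdBfs that have a common bi-theory if and only if the system has a solution.*

*Proof.* Let $L$ be the set of the $2r$ literals. For $\ell=y_j$, let $z_\ell\in\mathbb B^k$ be the indicator vector of $S_j$. For $\ell=\overline y_j$, let $z_\ell$ be the zero vector. Put $Q=\{z_\ell\mid\ell\in L\}$.

Identify $\mathbb B^L$ with the family of subsets of $L$. Let $\mathcal C$ be the set of clauses, let $\Pi$ be the set of pairs $\{y_j,\overline y_j\}$, and put
$$Z=\{\emptyset\}\cup\{\{\ell\}\mid\ell\in L\}\cup\Pi\cup\mathcal C.$$
The four parts of $Z$ are disjoint. Let $N$ consist of the sets outside $Z$ that are at Hamming distance 1 from a member of $Z$.

We work in $\mathbb B^k\times\mathbb B^L\times\mathbb B$, whose layers are indexed by pairs $(\gamma,\sigma)$. Call the layer $(\{\ell\},0)$ the *gate* of $\ell$. Give every other layer a label $\chi(\gamma,\sigma)\in\mathbb B$ by the rules
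$$\chi(\gamma,0)=0\iff\gamma\in\{\emptyset\}\cup\Pi,\qquad \chi(\gamma,1)=0\iff\gamma\in Z\setminus\Pi.$$
The two pdBfs, both of polynomial size, are as follows.

- In $(T_1,F_1)$, the gate of $\ell$ contains the positive example $(z_\ell,\{\ell\},0)$ and the negative example $(z_{\overline\ell},\{\ell\},0)$. Each layer $(\gamma,1)$ with $\gamma\in Z\cup N$ is filled with its label.
- The pdBf $(T_2,F_2)$ has all these examples. In addition, each non-gate layer $(\gamma,0)$ with $\gamma\in Z\cup N$ is filled with its label.

*From a solution to a common bi-theory.* Write $g_\ell=g_j$ for $\ell=y_j$ and $g_\ell=\overline g_j$ for $\ell=\overline y_j$. If $g_\ell(x)=1$, then monotonicity and the dependence on $S_j$ alone give $g_\ell=1$ on $[x,z_\ell]$. Likewise, if $g_\ell(x)=0$, then $g_\ell=0$ on $[x,z_{\overline\ell}]$. As $g_\ell$ is nonconstant, $g_\ell(z_\ell)=1$ and $g_\ell(z_{\overline\ell})=0$.

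Let $f$ equal $g_\ell$ on the gate of $\ell$, and equal $\chi$ on every other layer. Then $f$ extends both pdBfs. It suffices to justify each point $(x,\gamma,\sigma)$ by an example of $(T_1,F_1)$.

1. A point in a gate, or in a layer $(\gamma,1)$ with $\gamma\in Z$, is justified within its own layer.
2. A point in layer $(\emptyset,0)$ is justified by any example in layer $(\emptyset,1)$.
3. Let $\gamma\in\mathcal C$ and $\sigma=0$. Choose $\ell\in\gamma$ with $g_\ell(x)=1$. Every set in $[\gamma,\{\ell\}]$ other than $\{\ell\}$ has at least two elements and is not in $\Pi$. So $(z_\ell,\{\ell\},0)$ justifies the point.
4. Let $\gamma\in\Pi$ and $\sigma=0$. Choose $\ell\in\gamma$ with $g_\ell(x)=0$. Then $(z_{\overline\ell},\{\ell\},0)$ justifies the point.
5. Let $\gamma\notin Z$. Take $\zeta\in Z$ nearest to $\gamma$, and a neighbor $\nu$ of $\zeta$ in $[\gamma,\zeta]$. All members of $[\gamma,\nu]$ are closer to $\gamma$ than $\zeta$ is, so none is in $Z$. Thus $\nu\in N$ and $f=1$ on $\mathbb B^k\times[\gamma,\nu]\times\mathbb B$. Any example in layer $(\nu,1)$ justifies the point.

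*From a common bi-theory to a solution.* Let $f$ be a common bi-theory. By Lemma A.3 applied to $(T_2,F_2)$, it equals $\chi$ on all non-gate layers with $\gamma\in Z\cup N$. From now on we use justifications from $(T_1,F_1)$ only. Put
$$U_\ell=\{x\mid f(w,\{\ell\},0)=1\text{ for all }w\in[x,z_\ell]\}.$$
Note that $z_\ell\in U_\ell$.

Let $C\in\mathcal C$. The point $(x,C,0)$ has value 1, while $(x,C,1)$ has value 0. So the example justifying $(x,C,0)$ has $\sigma=0$, and is the positive example in the gate of some $\ell$. If $\ell\notin C$, the interval would contain $(x,\emptyset,0)$, which has value 0. Therefore
$$\bigcup_{\ell\in C}U_\ell=\mathbb B^k\qquad\text{for every }C\in\mathcal C.\tag{4}$$

Let $\pi\in\Pi$. The point $(w,\pi,0)$ has value 0, while $(w,\pi,1)$ has value 1. So $(w,\pi,0)$ is justified from the gate of some $\ell$. If $\ell\notin\pi$, the interval would contain $(w,\pi\cup\{\ell\},0)$, which has value 1 because $\pi\cup\{\ell\}\in N$. Hence $\ell\in\pi$, and
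$$f(w,\{y_j\},0)\wedge f(w,\{\overline y_j\},0)=0\qquad\text{for all }w\text{ and }j.\tag{5}$$

Define $g_j(x)=1$ if some $x'\in U_{y_j}$ satisfies $x'_i\le x_i$ for all $i\in S_j$, and $g_j(x)=0$ otherwise. This function is monotone, depends only on $S_j$, and equals 1 on $U_{y_j}$.

It also equals 0 on $U_{\overline y_j}$. Indeed, suppose that $x\in U_{\overline y_j}$ has such an $x'$. Let $w$ agree with $x$ on $S_j$ and vanish elsewhere. Then $w\in[x',z_{y_j}]\cap[x,z_{\overline y_j}]$, contradicting (5).

Both $U_{y_j}$ and $U_{\overline y_j}$ are nonempty, so $g_j$ is nonconstant. By (4), the functions $g_j$ satisfy every clause at every $x$. □

#### A.2.3 Forcing a common bi-theory with two points

**Lemma A.5.** *Given pdBfs $(T_1,F_1)$ and $(T_2,F_2)$ on $\mathbb B^n$, one can construct in polynomial time a pdBf $(T,F)$ on $\mathbb B^{n+9}$ and points $u,v$ with the following property: the given pdBfs have a common bi-theory if and only if some $f\in\mathcal E_B(T,F)$ has $f(u)=f(v)=1$.*

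*Proof.* Write points as $(x,c,t)\in\mathbb B^n\times\mathbb B^4\times\mathbb B^5$, and let $\varepsilon_1,\dots,\varepsilon_5$ be the unit vectors of $\mathbb B^5$. The table lists five subcubes $K_i$ of $\mathbb B^4$, with $\ast$ marking a free coordinate, and a point $c^i$ in each. The two *shields* of $K_i$ arise from $c^i$ by flipping one of the two fixed coordinates.

| $i$ | $K_i$ | $c^i$ | Shields |
|---|---|---|---|
| 1 | ${\ast}{\ast}00$ | 0100 | 0110, 0101 |
| 2 | $00{\ast}{\ast}$ | 0001 | 1001, 0101 |
| 3 | $1{\ast}{\ast}1$ | 1111 | 0111, 1110 |
| 4 | ${\ast}11{\ast}$ | 1111 | 1011, 1101 |
| 5 | $1{\ast}1{\ast}$ | 1111 | 0111, 1101 |

We use three facts, all read directly from the table.

- **(K1)** The sets $K_1\cup K_2$, $K_3\cup K_4\cup K_5$ and $\{0101\}$ partition $\mathbb B^4$.
- **(K2)** The points $1000$, $0010$, $1001$, $0110$ lie in $K_1,K_2,K_3,K_4$, respectively, and in no other $K_i$. The interval between each of them and the corresponding $c^i$ is all of $K_i$.
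- **(K3)** Every shield other than $0101$ lies in $K_3\cup K_4$.

Let $Q=T_1\cup F_1\cup T_2\cup F_2$, and fix $z\in Q$. The examples of $(T,F)$ are as follows.

- For $i=1,2$, layer $(c^i,\varepsilon_i)$ carries a copy of $(T_i,F_i)$.
- For $i=3,4,5$, layer $(c^i,\varepsilon_i)$ carries the single positive example $(z,c^i,\varepsilon_i)$.
- For every $i$ and each shield $c$ of $K_i$, layer $(c,\varepsilon_i)$ is filled with the label 0.

With $\overline z$ the coordinatewise complement of $z$, set
$$u=(\overline z,1001,0),\qquad v=(\overline z,0110,0).$$

*Suppose that $g$ is a common bi-theory.* Put $g_1=g_2=g$ and $g_3=g_4=g_5=1$. For $t=0$, define $f(x,c,0)=g_i(x)$ if $c\in K_i$, and $f(x,0101,0)=0$. This is well defined by (K1). For $t\ne0$, let $i$ be the least index with $t_i=1$, and define
$$f(x,c,t)=\begin{cases}g_i(x)&\text{if }c\in K_i,\\0&\text{otherwise.}\end{cases}$$
Then $f$ is an extension with $f(u)=f(v)=1$. We check that each point $(x,c,t)$ is justified.

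First let $t\ne0$, with least index $i$ as above. Every vector in $[t,\varepsilon_i]$ has the same least index. If $c\in K_i$, choose an example $(e,c^i,\varepsilon_i)$ such that $g_i$ is constant on $[x,e]$. It justifies the point. If $c\notin K_i$, then $c$ violates a fixed coordinate of $K_i$. Let $c'$ be the shield violating the same coordinate. Then $[c,c']$ misses $K_i$, and any example in layer $(c',\varepsilon_i)$ justifies the point.

Now let $t=0$. If $c\in K_i$, the same choice of $(e,c^i,\varepsilon_i)$ works. If $c=0101$, use any example in layer $(0101,\varepsilon_1)$. Thus $f$ is a bi-theory.

*Suppose that $f$ is a bi-theory with $f(u)=f(v)=1$.* By Lemma A.3, $f$ vanishes on all the filled layers. If $c\notin K_i$, then $[c,c^i]$ contains a shield of $K_i$. Consequently,
$$\text{a positive example in layer }(c^i,\varepsilon_i)\text{ can justify }(x,c,0)\text{ only if }c\in K_i.\tag{6}$$
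By (6) and (K2), $u$ is justified by $(z,c^3,\varepsilon_3)$ and $v$ by $(z,c^4,\varepsilon_4)$. Since $[\overline z,z]=\mathbb B^n$, we obtain
$$f=1\quad\text{on }\mathbb B^n\times(K_3\cup K_4)\times\{0\}.\tag{7}$$

We claim that, for every $x$, any example justifying $(x,1000,0)$ lies in layer $(c^1,\varepsilon_1)$. For positive examples this follows from (6) and (K2).

If a negative example with second component $c'$ justifies the point, then $[1000,c']$ misses $K_3\cup K_4$, by (7). By (K3), this leaves only $c'\in\{0100,0001,0101\}$. In the last two cases the interval contains $1001\in K_3$. Hence $c'=0100$, and the only layer containing examples with this second component is $(c^1,\varepsilon_1)$. This proves the claim.

Put $g(x)=f(x,0000,0)$. By the claim and (K2), for each $x$ there is $e\in T_1\cup F_1$ such that $f$ is constant on
$$[x,e]\times K_1\times\{0,\varepsilon_1\}.$$
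Since $0000\in K_1$, we have $g(x)=f(x,c^1,\varepsilon_1)$, so $g$ extends $(T_1,F_1)$. Moreover, $g$ is constant on $[x,e]$. Thus $g$ is a bi-theory of $(T_1,F_1)$.

The same argument applies to the points $(x,0010,0)$. Here $c'=0100$ and $c'=0101$ are excluded, because $[0010,c']$ then contains $0110\in K_4$. So these points are justified from layer $(c^2,\varepsilon_2)$. Since $0000\in K_2$ as well, the same function $g$ is a bi-theory of $(T_2,F_2)$. □

**Proof of Theorem 3.3 (iii).** The problem is in NEXP: guess the truth table of $f$, and check its prescribed values and the condition of Claim 2.1. Lemmas A.2, A.4 and A.5 prove hardness for $|X|=2$ and $Y=\emptyset$. Exchanging the two labels gives hardness for $X=\emptyset$ and $|Y|=2$. □

### A.3 Characterization and number of bi-theories

**Proof of Theorem 3.5.** Suppose that (1) holds. The first expression gives $f=1$ on $T$, and the second gives $f=0$ on $F$.

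If $f(x)=1$, choose $a$ with $g_{ab}(x)=1$ for all $b$. Every $z\in[x,a]$ satisfies $x\preceq_{ab}z$ for all $b$, so $f(z)=1$. If $f(x)=0$, choose $b$ with $g_{ab}(x)=0$ for all $a$. Every $z\in[x,b]$ satisfies $z\preceq_{ab}x$ for all $a$, so $f(z)=0$. By Claim 2.1, $f$ is a bi-theory.

Conversely, let $f$ be a bi-theory, and let $V_e$ be the set of points justified by the example $e$. Define $g_{ab}(y)=1$ if $x\preceq_{ab}y$ for some $x\in V_a$, and $g_{ab}(y)=0$ otherwise. This function is monotone with respect to $\preceq_{ab}$ and equals 1 on $V_a$.

For $x\in V_a$ and $y\in V_b$, the intervals $[x,a]$ and $[y,b]$ are disjoint, since $f$ takes different values on them. By Claim 2.2, $g_{ab}=0$ on $V_b$. As $a\in V_a$ and $b\in V_b$, the function $g_{ab}$ is a comparator.

On $V_a$, row $a$ of the matrix consists of ones, and both expressions in (1) equal 1. On $V_b$, column $b$ consists of zeros, and both equal 0. The sets $V_e$ cover $\mathbb B^n$, which proves (1). □

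**Proof of Theorem 3.7.** The pair $(a,b)$ has $M(|\Delta(a,b)|)-2$ comparators, so Theorem 3.5 gives the upper bound in (3).

For the lower bound, take $a\in T$ and $b\in F$ at distance $\delta$. Then $[a,b]$ contains no other example. Choose an inclusion-minimal set $I=\{i_1,\dots,i_s\}$, disjoint from $\Delta(a,b)$, such that the subcube
$$K=\{x\mid x_i=a_i\text{ for all }i\in I\}$$
contains no example other than $a$ and $b$.

Partition the complement of $K$ into $s$ subcubes, according to the first of $i_1,\dots,i_s$ at which a point differs from $a$. By minimality, each part contains an example. On each part, fix a bi-theory of the examples in it, using Theorem 2.3, or a constant if only one label occurs. On $K$, use any comparator for $(a,b)$. Every point is then justified within its own part. Distinct comparators differ on $[a,b]\subseteq K$, so we obtain $M(\delta)-2$ distinct bi-theories.

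A reasonable tree has at most $2m-1$ nodes, and is determined by its node labels in preorder. Hence
$$|\mathcal E_D|\le(n+2)^{2m-1}.\tag{8}$$

To count theories, fix $a\in T$. Let $G$ be the set of points $x\notin T$ at distance $\lfloor n/2\rfloor$ from $a$ for which $[x,a]$ misses $F$. A given $b\in F$ lies in $[x,a]$ exactly when $\Delta(a,b)\subseteq\Delta(a,x)$. This happens for at most a fraction $2^{-\delta}$ of the points at that distance.

For each $G'\subseteq G$, the set $T\cup\bigcup_{x\in G'}[x,a]$ is the true set of a theory, and it meets $G$ exactly in $G'$. Therefore
$$2^n\ \ge\ \log_2|\mathcal E_{\mathcal T}|\ \ge\ (1-m2^{-\delta})\binom n{\lfloor n/2\rfloor}-m.\tag{9}$$

For $m=2^{o(n)}$ independent uniform points, Hoeffding's inequality and a union bound show that all pairwise distances are $n/2+o(n)$ with probability tending to 1. The three estimates now follow from (3), (8), (9) and the elementary bounds $\binom k{\lfloor k/2\rfloor}\le\log_2M(k)\le2^k$. □

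### A.4 The complexity of the closure

**Proof of Theorem 3.8.** Membership in $T^+$ can be tested in polynomial time, and $T\subseteq T^+$. So the first two problems lie in coNP and #P, respectively.

Let $\varphi$ be a CNF on $\mathbb B^k$ in which each clause has at least two literals, on distinct variables. Satisfiability of such formulas is NP-complete, and counting their solutions is #P-complete [11].

For each clause $C$, fix a point $w_C\in\mathbb B^k$ falsifying $C$, and put $J_C=\{(C,\ell)\mid\ell\in C\}$. For $j=(C,\ell)$, let $w_j$ be $w_C$ with the variable of $\ell$ flipped. Let $J$ be the union of the sets $J_C$ and two further indices, whose points $w_j$ are $0\dots0$ and $1\dots1$. On $\mathbb B^k\times\mathbb B^J$, with the second component viewed as a subset of $J$, define
$$T=\{(w_j,\{j\})\mid j\in J\},$$
$$F=\{(w_j,\{i,j\})\mid i,j\in J,\ i\ne j\}\ \cup\ \{(w_C,J_C)\mid C\text{ a clause}\}.$$
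We claim that
$$T^+=T\cup\{(x,\emptyset)\mid\varphi(x)=1\}.\tag{10}$$
Consider a point $(x,\gamma)$.

If $\gamma$ contains two indices $i\ne j$, then the interval from $(x,\gamma)$ to the negative example $(w_j,\{i,j\})$ contains no positive example. So $(x,\gamma)\notin T^+$.

Suppose that $\gamma=\{i\}$ and $(x,\gamma)\in T^+$. For $j\ne i$, the only positive example that can lie in the interval to $(w_j,\{i,j\})$ is $(w_i,\{i\})$. Hence $w_i\in[x,w_j]$ for all $j\neq i$, and trivially for $j=i$. Taking $w_j=0\dots0$ and $w_j=1\dots1$ gives $w_i\le x\le w_i$. So $(x,\gamma)\in T$.

Finally, let $\gamma=\emptyset$. The interval to $(w_j,\{i,j\})$ always contains $(w_j,\{j\})$. The interval to $(w_C,J_C)$ contains a positive example exactly when $w_j\in[x,w_C]$ for some $j=(C,\ell)$. This says that $x$ differs from $w_C$ in the variable of $\ell$, that is, that $x$ satisfies $\ell$. So $(x,\emptyset)\in T^+$ if and only if $\varphi(x)=1$, which proves (10).

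Thus $|T^+|-|T|$ is the number of solutions of $\varphi$, and both hardness statements follow.

An algorithm generating $T^+$ in time polynomial in its input and output would decide whether $T^+=T$ in polynomial time: run it for the time allowed when the output is $T$, and see whether it halts with that output. This would imply $\mathrm P=\mathrm{NP}$. Exchanging $T$ and $F$ gives the statements for $F^+$. □
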